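\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{times}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Tmc}{\mathcal{T}}
\newcommand{\Hmc}{\mathcal{H}}
\newcommand{\Bmc}{\mathcal{B}}
\newcommand{\Pmf}{\mathfrak{P}}
\newcommand{\Lmf}{\mathfrak{L}}
\newcommand{\Rmf}{\mathfrak{R}}
\newcommand{\gap}{\mathsf{gap}}
\newcommand{\wt}{\mathsf{wt}}
\newcommand{\good}{\mathsf{goodCandidate}}

\begin{document}

\title{Exact Learning beyond Multivalued Dependency Formulas:\\ A Logarithmic Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hermo and Ozaki proved that multivalued dependency formulas (MVDF), which extend Horn formulas, can be learned from interpretations in polynomial time with membership and equivalence queries. Every clause $X\rightarrow Y\vee Z$ of such a formula has to mention all $n$ variables. Allowing each clause to omit up to $k$ variables gives a strict hierarchy of classes $k$-MVDF, which starts at MVDF and ends at the $2$-quasi-Horn formulas. We show that a $k$-MVDF with $m$ clauses is properly learnable in time polynomial in $n$, $m$ and $2^k$. We then prove an unconditional lower bound, and conclude that $k$-MVDF is properly learnable from interpretations in polynomial time if, and only if, $k=O(\log n)$. For MVDF itself, we lower the bound on the number of equivalence queries from $O(m^2n^4)$ to $2mn$. We also show, by a reduction, that both algorithms can be used to learn from entailments. For $k=0$ this answers a question of Hermo and Ozaki.
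\end{abstract}

\section{Introduction}

In Angluin's exact learning model~\cite{Ang88}, a learner has to identify an unknown target by asking for the classification of examples (membership queries) and by submitting hypotheses, which are either accepted or refuted with a counterexample (equivalence queries). No polynomial time learner is known for formulas in conjunctive normal form (CNF), and much of the research in this model has looked for large subclasses of CNF or DNF that do have one. Monotone DNF~\cite{Ang88}, functions that have both a small CNF and a small DNF~\cite{Bsh95} and Horn formulas~\cite{AFP92} are classical examples.

There is little room above Horn. Already the $2$-quasi-Horn formulas, whose clauses have at most two unnegated literals, are as hard to learn as CNF~\cite{AFP92}. Hermo and Ozaki~\cite{HO16,HO20} found a learnable class between the two, namely the multivalued dependency formulas (MVDF), the propositional counterpart of multivalued dependencies in databases~\cite{SDPF81}. Their clauses have the form $X\rightarrow Y\vee Z$, where the conjunctions $X$, $Y$ and $Z$ partition the variables. The only thing that distinguishes MVDF from $2$-quasi-Horn is that no variable may be left out of a clause.

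In this work we determine how far this requirement can be relaxed. Let $k$-MVDF be the class in which each clause may leave out up to $k$ variables. Different clauses may leave out different variables, and the learner is not told which. We write $n$ for the number of variables and $m$ for the number of clauses of the target. Our main result is a proper learning algorithm for $k$-MVDF that runs in time polynomial in $n$, $m$ and $2^k$ (Theorem~\ref{th:main}). So the theorem of Hermo and Ozaki extends from $k=0$ to $k=O(\log n)$. It does not extend to any larger $k$, even if the hypotheses may omit any number of variables (Theorem~\ref{th:lower} and Corollary~\ref{cor:threshold}). For $k=0$ we give a second algorithm that needs fewer than $2mn$ equivalence queries (Theorem~\ref{th:zero}). Finally, we transfer both algorithms to the setting where the examples are entailed clauses (Theorem~\ref{th:ent}).

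\vspace{0.2cm}

{\bf Previous results.} Horn formulas are learnable from interpretations with $O(mn)$ equivalence queries~\cite{AFP92}, and also from entailments~\cite{FP93}. Lav\'{\i}n~\cite{Lav15} gave an algorithm for a subclass of MVDF. Hermo and Ozaki learned the full class, first from $2$-quasi-Horn clauses~\cite{HO18} and then from interpretations~\cite{HO16,HO20}. The analysis in~\cite{HO16} allows $mn^2$ negative and $m^2n^4$ positive counterexamples. That paper also asks whether MVDF is learnable from entailments, and we know of no later answer. Figure~\ref{fig:results} summarizes the comparison. In a different direction, Blum et al.~\cite{BKOT23} adapt the Horn algorithm to targets for which few negative examples are intersections of models. A single MVDF clause can have exponentially many such examples.

\begin{figure}[h]
\centering\small
\begin{tabular}{l|c|c}
Problem & In~\cite{HO16} & Here\\ \hline
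Polynomial time from interpretations & $k=0$ & exactly when $k=O(\log n)$\\
Equivalence queries for $k=0$ & $O(m^2n^4)$ & fewer than $2mn$\\
Polynomial time from entailments & open for $k=0$ & for all $k=O(\log n)$
\end{tabular}
\caption{Proper learning of $k$-MVDF}\label{fig:results}
\end{figure}

We use several known ideas. Our rule for refining a list of negative examples, and its invariant, come from Angluin, Frazier and Pitt~\cite{AFP92}. Building clauses from a negative example and weakening them with stored positive examples follows~\cite{Lav15,HO16}. Dividing the examples among copies of a learner is in the spirit of Bshouty~\cite{Bsh97}, and our way of dividing them resembles the backdoor trees of Samer and Szeider~\cite{SS08}. The algorithm for $k=0$ is a simplified form of the one in~\cite{HO16}, with a new count. The lower bound uses the certificate method of~\cite{Heg95,HPRW96}.

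\section{Preliminaries}

\paragraph{Exact Learning} Let $\Tmc$ be the target formula. When learning \emph{from interpretations}, the examples are truth assignments, and an example is \emph{positive} if it satisfies $\Tmc$. When learning \emph{from entailments}, the examples are the clauses allowed in the class being learned, and a clause $c$ is positive if $\Tmc\models c$. All other examples are \emph{negative}. A \emph{membership query} asks whether an example is positive. An \emph{equivalence query} with a hypothesis $\Hmc$ returns `yes' if $\Hmc\equiv\Tmc$. Otherwise it returns a \emph{counterexample}, which is an arbitrary example that $\Hmc$ and $\Tmc$ classify differently. The learner has to halt with a hypothesis equivalent to $\Tmc$. As in~\cite{HO16}, learners are deterministic and \emph{proper}, which means that all hypotheses belong to the class being learned. Logarithms are in base $2$.

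\paragraph{Multivalued Dependency Formulas with Gaps} Let $V=\{1,\dots,n\}$, with $n\geq2$, be the set of variables. \emph{We identify an interpretation with the set $S\subseteq V$ of its false variables.} Hence the intersection of interpretations used in~\cite{AFP92,HO16} is, for us, a union of sets.

A \emph{split clause} is an implication $c=X\rightarrow Y\vee Z$, where $X,Y,Z\subseteq V$ are pairwise disjoint, $Y$ and $Z$ are non-empty, and each set stands for the conjunction of its elements. We write $\mathbf{T}$ for an empty antecedent, and we set $\gap(c)=V\setminus(X\cup Y\cup Z)$. A set $S$ \emph{covers} $c$ if $S\cap X=\emptyset$. It \emph{violates} $c$ if it covers $c$ and meets both $Y$ and $Z$. Only sets with at least two elements can violate a split clause.

The smaller sets are handled by the \emph{degenerate clauses} $V\rightarrow\mathbf{F}$ and $V\setminus\{v\}\rightarrow v$, which are violated only by $\emptyset$ and only by $\{v\}$, respectively.\footnote{In~\cite{HO16}, a clause $X\rightarrow Y\vee Z$ with exactly one of $Y,Z$ empty means the conjunction of the clauses $V\setminus\{v\}\rightarrow v$ for $v\in Y\cup Z$. We count such clauses as degenerate too.} A set \emph{violates} a formula $\Hmc$ if it violates one of its clauses. Otherwise it is a \emph{model} of $\Hmc$, and we write $S\models\Hmc$.

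\begin{definition}
A \emph{$k$-mvd clause} is a degenerate clause or a split clause $c$ with $|\gap(c)|\leq k$. A \emph{$k$-MVDF} is a conjunction (written as a set) of $k$-mvd clauses.
\end{definition}

Thus $0$-MVDF is MVDF. The learner knows $V$ and $k$, where $0\le k\le n-2$. We let $m\geq 1$ be an upper bound on the number of split clauses of the target; it is not known to the learner. Polynomial time means polynomial in $n$ and $m$.

\begin{lemma}\label{lem:pair}
Let $N$ violate a split clause $c=X\rightarrow Y\vee Z$, and let $a,b\in N$ be distinct. If neither $N\setminus\{a\}$ nor $N\setminus\{b\}$ violates $c$, then one of $N\cap Y$, $N\cap Z$ is $\{a\}$ and the other is $\{b\}$.
\end{lemma}

\begin{proof}
The set $N\setminus\{a\}$ covers $c$, so it misses $Y$ or $Z$. Hence $N\cap Y$ or $N\cap Z$ equals $\{a\}$. The same holds for $b$.
\end{proof}

\begin{remark}
The classes $k$-MVDF form a strict hierarchy that ends at $2$-quasi-Horn.
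\begin{enumerate}
\item Let $c=X\rightarrow a\vee b$ have a gap of size $k+1$, and let $N=V\setminus X$. Then $N$ violates $c$, while $N\setminus\{a\}$ and $N\setminus\{b\}$ do not. By Lemma~\ref{lem:pair}, any split clause entailed by $c$ and violated by $N$ has a gap that includes $\gap(c)$. So no $k$-MVDF, of any size, is equivalent to $c$.
\item A split clause is equivalent to the clauses $X\rightarrow u\vee v$ with $u\in Y$ and $v\in Z$. Conversely, a Horn clause $X\rightarrow v$ is equivalent to $V\setminus\{v\}\rightarrow v$ together with $X\rightarrow v\vee Z$, where $Z=V\setminus(X\cup\{v\})$ and the second clause is dropped if $Z$ is empty. Also, $X\rightarrow\mathbf{F}$ is equivalent to $V\rightarrow\mathbf{F}$ together with all $X\rightarrow v$ for $v\notin X$. So $(n-2)$-MVDF and $2$-quasi-Horn coincide, up to a polynomial change in size.
\end{enumerate}
\end{remark}

\section{Learning $k$-MVDF from Interpretations}\label{sec:main}

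In this section we give the learning algorithm for $k$-MVDF. Here and in the following sections, proofs that are not in the text are in the appendix.

The learner starts with $n+1$ membership queries on the sets with at most one element. It lets $\Hmc_0$ contain, for each negative one, the degenerate clause violated by that set alone. Every hypothesis consists of $\Hmc_0$ and some split clauses. So every counterexample has at least two elements, and every negative counterexample violates a split clause of $\Tmc$.

We first explain how clauses are built. The learner stores a set $\Pmf$ of positive examples. For $N\subseteq V$, let $G(N)$ be the graph with vertex set $N$ in which distinct $u,v$ are adjacent if
$$\{u,v\}\subseteq P\subseteq N\quad\text{for some }P\in\Pmf.$$
This graph loses no edge when $N$ or $\Pmf$ grows. A pair of distinct $u,v\in N$ is \emph{separable} in $G(N)$ if there is $W\subseteq N\setminus\{u,v\}$ with $|W|\leq k$ such that $u$ and $v$ lie in different components of $G(N)-W$. A maximum flow computation decides this and finds $W$, in time polynomial in $n$. Function `BuildClauses' (Algorithm~\ref{alg:build}) produces one clause for each separable pair. We write $\Hmc(N)$ for its output on $N$ and the current $\Pmf$. It consists of at most $\binom n2$ $k$-mvd clauses, each of them violated by $N$.

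\begin{algorithm}[h]
\begin{algorithmic}
\State Set $C:=\emptyset$
\For{each pair $u<v$ that is separable in $G(N)$}
\State Find $W$ with $|W|\le k$ that separates $u$ from $v$
\State Let $Y$ be the component of $u$ in $G(N)-W$, and let $Z:=N\setminus(Y\cup W)$
\State Add $(V\setminus N)\rightarrow Y\vee Z$ to $C$
\EndFor
\State \textbf{return} $C$
\end{algorithmic}
\caption{\textbf{Function} BuildClauses$(N,\Pmf)$}\label{alg:build}
\end{algorithm}

The separators chosen may have nothing to do with the gaps of the target. The next lemma shows that this does not matter.

\begin{lemma}\label{lem:build}
Let $S,N\subseteq V$.
\begin{enumerate}
\item $S$ violates $\Hmc(N)$ if, and only if, $S\subseteq N$ and $S$ contains a pair that is separable in $G(N)$.
\item If $S\subseteq N$, $S$ violates a split clause $c\in\Tmc$ and $N$ covers $c$, then $S$ violates $\Hmc(N)$. In particular, a negative example $N$ with $|N|\geq2$ violates $\Hmc(N)$.
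\end{enumerate}
\end{lemma}

\begin{proof}
Suppose that $S$ violates a clause $(V\setminus N)\rightarrow Y\vee Z$ of $\Hmc(N)$. Then $S\subseteq N$, and the gap of this clause separates $S\cap Y$ from $S\cap Z$. Conversely, a subset of $N$ that contains a separable pair violates the clause built for that pair. This proves Point~1.

For Point~2, let $c=X\rightarrow Y\vee Z$. As $N$ covers $c$, it is the disjoint union of $N\cap Y$, $N\cap Z$ and $N\cap\gap(c)$. An edge of $G(N)$ between the first two sets would come from a positive example that violates $c$. So there is no such edge, and any $u\in S\cap Y$ and $v\in S\cap Z$ are separable. Now apply Point~1.
\end{proof}

We next explain how negative examples are stored. The Horn algorithm of~\cite{AFP92} relies on the fact that, if a union of two sets violates a clause, then so does one of the two sets. For a split clause this can fail. It does hold when the two sets share a variable outside the gap.

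\begin{lemma}\label{lem:union}
Let $c$ be a split clause with $N\cap S\not\subseteq\gap(c)$. If $N\cup S$ violates $c$, then $N$ or $S$ violates $c$.
\end{lemma}

\begin{proof}
Let $c=X\rightarrow Y\vee Z$ and $u\in(N\cap S)\setminus\gap(c)$. Both $N$ and $S$ cover $c$, so $u\in Y\cup Z$, say $u\in Y$. One of $N,S$ meets $Z$, and that set violates $c$.
\end{proof}

\begin{definition}
A set $A\subseteq V$ is \emph{safe} if $A\not\subseteq\gap(c)$ for every split clause $c\in\Tmc$. A pair $(N,S)$ is a $\good$ if $S\not\subseteq N$ and $N\cup S$ is a negative example.
\end{definition}

The plan is to merge only examples that include a common safe set. All sets with $k+1$ elements are safe, but there are $\binom{n}{k+1}$ of them. We use instead that \emph{at most $2^km$ sets are unsafe}. The learner tries small sets first, and gives up on a set when too many examples pile up under it.

The learner is Algorithm~\ref{alg:main}. The \emph{prefixes} of $S=\{s_1<\dots<s_t\}$ are the sets $\{s_1,\dots,s_j\}$ with $0\leq j\leq t$. For each \emph{label} $A\subseteq V$ there is a list $\Lmf_A$ of negative examples, all of which include $A$. A list is either \emph{open} or \emph{closed}, and a closed list is never changed. Only non-empty lists are actually stored. There is one more list $\Rmf$, which has no label. The counter $q$ is the number of closed lists, and $q/2^k$ serves as an estimate of $m$. An \emph{entry} is a position in one of the lists, including $\Rmf$. Entries are never deleted, and the set held by an entry can only grow.

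\begin{algorithm}[h]
\begin{algorithmic}[1]
\State Compute $\Hmc_0$, and set $\Hmc:=\Hmc_0$, $\Pmf:=\emptyset$, $\Rmf:=\emptyset$ and $q:=0$
\State Let every $\Lmf_A$ be empty and open
\While{the equivalence query with $\Hmc$ returns a counterexample $S$}
\If{$S\not\models\Hmc$}
\State Add $S$ to $\Pmf$
\ElsIf{$\Lmf_A$ is closed for every prefix $A$ of $S$}
\State Append $S$ to $\Rmf$
\Else
\State Let $A$ be the shortest prefix of $S$ such that $\Lmf_A$ is open
\If{there is $N\in\Lmf_A$ such that $(N,S)$ is a $\good$}\label{line:test}
\State Replace the first such $N$ by $N\cup S$
\Else
\State Append $S$ to $\Lmf_A$
\EndIf
\If{$2^k|\Lmf_A|>q$}\label{line:close}
\State Close $\Lmf_A$ and set $q:=q+1$
\EndIf
\EndIf
\State Set $\Hmc:=\Hmc_0\cup\bigcup_N\Hmc(N)$, where $N$ ranges over the sets in all the lists
\EndWhile
\end{algorithmic}
\caption{Learning algorithm for $k$-MVDF from interpretations}\label{alg:main}
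\end{algorithm}

All hypotheses are $k$-MVDFs, and the algorithm stops only when $\Hmc\equiv\Tmc$. So our task is to bound the number of counterexamples. We begin with the lists whose label is safe, for which the argument of~\cite{AFP92} goes through.

\begin{lemma}\label{lem:safe}
If $A$ is safe, then $|\Lmf_A|\leq m$ at all times.
\end{lemma}

\begin{proof}
Let $\Lmf_A=(N_1,\dots,N_t)$. We prove the following invariant.
\begin{quote}
$(\ast)$ If $i<j$ and $N_j$ violates a split clause $c\in\Tmc$, then $N_i$ does not cover $c$.
\end{quote}
Each $N_j$ violates some split clause of $\Tmc$, and by $(\ast)$ no two violate the same one. So $(\ast)$ gives $t\leq m$.

Let $S$ be a negative counterexample that is sent to $\Lmf_A$. We claim that if $S$ violates $c\in\Tmc$ and $N_i$ covers $c$, then $(N_i,S)$ is a $\good$. Indeed, $N_i\cup S$ violates $c$. Also $S\not\subseteq N_i$, since otherwise $S$ would violate $\Hmc(N_i)$ by Point~2 of Lemma~\ref{lem:build}, whereas $S\models\Hmc$.

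If $S$ is appended, then no $(N_i,S)$ is a $\good$, and the claim shows that $(\ast)$ is preserved. Suppose now that $N_j$ is replaced by $N_j\cup S$. Any clause covered by $N_j\cup S$ is covered by $N_j$, so $(\ast)$ is preserved for the pairs $(j,j')$ with $j<j'$. Finally, let $i<j$ and let $N_j\cup S$ violate $c\in\Tmc$. Since $A\subseteq N_j\cap S$ and $A$ is safe, Lemma~\ref{lem:union} shows that $N_j$ or $S$ violates $c$. In the first case $N_i$ does not cover $c$, by $(\ast)$ before the replacement. In the second case $N_i$ does not cover $c$, by the claim and the minimality of $j$.
\end{proof}

\begin{lemma}\label{lem:entries}
At all times $q\leq2^{k+1}m$, every $\Lmf_A$ has at most $2m+1$ entries, and the total number of entries is $O(2^km^2n)$.
\end{lemma}

\begin{proof}
At most $2^km$ lists have an unsafe label. By Lemma~\ref{lem:safe}, a list with a safe label can be closed only while $q<2^km$. As $q$ increases at each closing, this happens at most $2^km$ times. Hence $q\leq2^{k+1}m$.

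By Line~\ref{line:close}, at the end of each iteration every open list has at most $q/2^k\leq2m$ entries. So no $\Lmf_A$ ever has more than $2m+1$. The label of a non-empty list is either $\emptyset$ or the label of a closed list with one variable added. So there are at most $1+qn$ such lists.

Every $S\in\Rmf$ is the label of a closed list. It is appended only once, because afterwards it always violates $\Hmc(S)$, by Lemma~\ref{lem:build}. So $|\Rmf|\leq q$, and there are at most $(1+qn)(2m+1)+q$ entries.
\end{proof}

A negative counterexample creates an entry or strictly enlarges the set held by one. So there are at most $n$ negative counterexamples per entry. A positive counterexample turns a separable pair of some $G(N)$ into an edge. This gives at most $\binom n2$ positive counterexamples per entry, and a theorem of Mader improves the count as follows.

\begin{lemma}\label{lem:positive}
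At all times, the number of positive counterexamples received is at most $2(k+1)n$ times the number of entries.
\end{lemma}

Apart from the first $n+1$, membership queries are posed only in Line~\ref{line:test}, at most $2m$ for each negative counterexample. Each iteration takes time polynomial in $n$, $|\Pmf|$ and the number of entries. With Lemmas~\ref{lem:entries} and~\ref{lem:positive}, we obtain our main result.

\begin{theorem}\label{th:main}
Algorithm~\ref{alg:main} properly learns $k$-MVDF from interpretations in time polynomial in $n$, $m$ and $2^k$. It poses $O((k+1)2^km^2n^2)$ equivalence queries and $O(2^km^3n^2)$ membership queries. In particular, $k$-MVDF is polynomial time exactly learnable for $k=O(\log n)$.
\end{theorem}

\subsection{An Example Run}

Let $n=5$ and $k=1$. We write sets as strings, and take the target
$$\Tmc=\{\mathbf{T}\rightarrow12\vee45\},$$
whose only clause has gap $\{3\}$. The sets $123$ and $345$ are positive and intersect, but their union is negative. So, by Lemma~\ref{lem:union}, no MVDF is equivalent to $\Tmc$.

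Here $\Hmc_0=\emptyset$. Suppose that the first counterexample is $14$. It is appended to $\Lmf_\emptyset$, which is closed, and $q=1$. Suppose that the second is $24$. It is appended to $\Lmf_{\{2\}}$, which is closed too, and $q=2$. Suppose that the third is $15$. It is appended to $\Lmf_{\{1\}}$, and this list stays open because $2^k|\Lmf_{\{1\}}|=q$. At this point
$$\Hmc=\{235\rightarrow1\vee4,\quad135\rightarrow2\vee4,\quad234\rightarrow1\vee5\}.$$
Let the next counterexample be $1234$. It is sent to $\Lmf_{\{1\}}$, and $(15,1234)$ is a $\good$. So $15$ is replaced by $V$. The graph $G(V)$ has no edges, and $\Hmc$ now rejects every set with two or more elements.

Suppose that the oracle then returns the positive counterexamples $123$ and $345$. The graph $G(V)$ becomes two triangles that share the vertex $3$. Its separable pairs are $14$, $15$, $24$ and $25$, and each of them yields the clause $\mathbf{T}\rightarrow12\vee45$. This clause entails the two clauses built from the closed lists, so $\Hmc\equiv\Tmc$.

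\section{Learning MVDF with Fewer Equivalence Queries}\label{sec:zero}

In this section $k=0$. Point~1 of Lemma~\ref{lem:build} then says that a subset of $N$ satisfies $\Hmc(N)$ exactly when it lies in one component of $G(N)$. This allows us to work with a single collection $\Lmf$ of negative examples. We say that two sets \emph{cross} if they intersect and neither includes the other.

Algorithm~\ref{alg:zero} keeps three operations from the algorithm of~\cite{HO16}: it enlarges the counterexample, records positive unions, and removes the examples that the new clauses reject. The disjointness properties in Lemma~\ref{lem:disjoint} also have counterparts there. The saving comes mainly from the count of positive counterexamples in Lemma~\ref{lem:potential}.

\begin{algorithm}[h]
\begin{algorithmic}[1]
\State Compute $\Hmc_0$, and set $\Hmc:=\Hmc_0$, $\Pmf:=\emptyset$ and $\Lmf:=\emptyset$
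\While{the equivalence query with $\Hmc$ returns a counterexample $S$}
\If{$S\not\models\Hmc$}
\State Add $S$ to $\Pmf$
\Else
\While{some $N\in\Lmf$ crosses $S$ and $S\cup N$ is negative}\label{line:grow}
\State Set $S:=S\cup N$
\EndWhile
\State Add $S\cup N$ to $\Pmf$, for every $N\in\Lmf$ that crosses $S$\label{line:record}
\State Remove from $\Lmf$ every $N$ that violates $\Hmc(S)$\label{line:remove}
\State Add $S$ to $\Lmf$
\EndIf
\State Set $\Hmc:=\Hmc_0\cup\bigcup_{N\in\Lmf}\Hmc(N)$
\EndWhile
\end{algorithmic}
\caption{Learning algorithm for MVDF from interpretations}\label{alg:zero}
\end{algorithm}

The sets added in Line~\ref{line:record} are positive, because the loop in Line~\ref{line:grow} has ended. All members of $\Lmf$ are negative and have at least two elements.

\begin{lemma}\label{lem:disjoint}
The following holds in Algorithm~\ref{alg:zero}:
\begin{enumerate}
\item the sets removed in one execution of Line~\ref{line:remove} are pairwise disjoint proper subsets of $S$;
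\item at the end of each iteration, distinct members of $\Lmf$ that violate the same clause of $\Tmc$ are disjoint.
\end{enumerate}
\end{lemma}

Let $\mathsf{rk}(N)$ be the number of edges in a spanning forest of $G(N)$, that is, $|N|$ minus the number of components. Define
$$\Phi=\sum_{N\in\Lmf}(|N|-1),\qquad\Psi=\sum_{N\in\Lmf}\mathsf{rk}(N).$$

\begin{lemma}\label{lem:potential}
Each iteration increases $\Phi+\Psi$, and at the end of each iteration $\Phi+\Psi\leq m(2n-3)$.
\end{lemma}

\begin{proof}
A positive counterexample is included in some $N\in\Lmf$ and meets two components of $G(N)$. Adding it to $\Pmf$ increases $\mathsf{rk}(N)$ and decreases no other term.

For a negative counterexample, let $N_1,\dots,N_t$ be the sets removed. By Point~1 of Lemma~\ref{lem:disjoint}, $\sum_i(|N_i|-1)<|S|-1$. Indeed, for $t=0$ we use $|S|\geq2$, for $t=1$ we use $N_1\neq S$, and for $t\geq2$ the sum is at most $|S|-t$. So $\Phi$ increases. The graphs $G(N_i)$ are vertex-disjoint subgraphs of $G(S)$, so $\sum_i\mathsf{rk}(N_i)\leq\mathsf{rk}(S)$. Hence $\Psi$ does not decrease.

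Each $N\in\Lmf$ violates $\Hmc(N)$, so $G(N)$ is disconnected and $N$ contributes at most $2|N|-3$ to $\Phi+\Psi$. Assign each $N\in\Lmf$ to a split clause of $\Tmc$ that it violates. By Point~2 of Lemma~\ref{lem:disjoint}, the sets assigned to one clause are disjoint, so together they contribute at most $2n-3$.
\end{proof}

Thus there are at most $m(2n-3)$ counterexamples. We have $|\Lmf|\leq\Phi\leq2mn$, and the loop in Line~\ref{line:grow} enlarges $S$ at every step. So each iteration takes polynomial time.

\begin{theorem}\label{th:zero}
MVDF is properly learnable from interpretations in polynomial time, with at most $m(2n-3)+1<2mn$ equivalence queries.
\end{theorem}

This is the same order as the bound of~\cite{AFP92} for Horn formulas.

\section{A Lower Bound for Larger Gaps}\label{sec:lower}

We now show that the range $k=O(\log n)$ in Theorem~\ref{th:main} is best possible. We construct a function $g$ that needs many split clauses, although on any small collection of examples it agrees with a small $k$-MVDF. An adversary can then answer according to $g$ for a long time.

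Let $d\geq1$ be an integer, and set
$$\mu=2^{\lceil\log n\rceil},\qquad r=d\lceil\log n\rceil,\qquad s=4d+2,\qquad\ell=rs.$$
Note that $2^r=\mu^d\geq n^d$. We use a set $V_0$ that consists of variables $a,b,z$, variables $x_{ij}$ and $p_{ij}$ for $1\leq i\leq r$ and $1\leq j\leq s$, and a set $Q$ of auxiliary variables. Let $\wt(S)$ be the number of variables $x_{ij}$ in $S$. For $\sigma:\{1,\dots,r\}\to\{1,\dots,s\}$, let
$$N_\sigma=\{a,b,z\}\cup Q\cup\{x_{i\sigma(i)},p_{i\sigma(i)}\mid1\leq i\leq r\}.$$

\begin{lemma}\label{lem:gadget}
There are a set $Q$ of $O(\ell)$ variables and a set $\Bmc$ of $O(\ell s)$ split clauses over $V_0$ such that, for $S\subseteq V_0$:
\begin{enumerate}
\item if $S\models\Bmc$ and $a,b,z\in S$, then $\wt(S)\leq r$;
\item if $S\models\Bmc$, $a,b\in S$ and $z\notin S$, then $\wt(S)\geq\ell/2$;
\item $N_\sigma\setminus\{a\}$ and $N_\sigma\setminus\{b\}$ satisfy $\Bmc$, for every $\sigma$;
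\item for every set $R$ of at least $\ell/2$ variables $x_{ij}$, there is $Q'\subseteq Q$ such that $\{a,b\}\cup R\cup Q'\models\Bmc$.
\end{enumerate}
\end{lemma}

Hence $|V_0|\leq Cd^2\log n$ for an absolute constant $C$. Assume that $Cd^2\log n\leq k\leq n-2$. We regard $V_0$ as a subset of $V$, and add $D=V\setminus V_0$ to the antecedent of every clause of $\Bmc$. Then all gaps are included in $V_0$, so $\Bmc$ is a $k$-MVDF, and Lemma~\ref{lem:gadget} still holds. Let $g$ be the function that rejects $S$ exactly when $S\not\models\Bmc$ or $\{a,b,z\}\subseteq S\subseteq V_0$.

\begin{lemma}\label{lem:large}
Every $(n-2)$-MVDF that defines $g$ has more than $2^r$ clauses.
\end{lemma}

\begin{proof}
The function $g$ rejects all the $s^r$ sets $N_\sigma$. Let $c=X\rightarrow Y\vee Z$ be a clause of the formula that is violated by some $N_\sigma$. By Point~3 of Lemma~\ref{lem:gadget}, $g$ accepts $N_\sigma\setminus\{a\}$ and $N_\sigma\setminus\{b\}$. So, by Lemma~\ref{lem:pair}, one of $a,b$ is in $Y$ and the other is in $Z$. Also $Q\cap X=\emptyset$, as $Q\subseteq N_\sigma$.

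Let $R$ be the set of the variables $x_{ij}$ outside $X$. If $|R|\geq\ell/2$, then Point~4 of Lemma~\ref{lem:gadget} gives a set that is accepted by $g$ and violates $c$. Hence $|R|<\ell/2$. Let $R_i=\{j\mid x_{ij}\in R\}$. If $N_\tau$ violates $c$, then $\tau(i)\in R_i$ for all $i$. By the inequality of arithmetic and geometric means, the number of such $\tau$ is at most
$$\prod_{i=1}^r|R_i|\leq(|R|/r)^r<(s/2)^r.$$
So more than $2^r$ clauses are needed.
\end{proof}

\begin{lemma}\label{lem:small}
For any collection of at most $2^r$ subsets of $V$, there is a $k$-MVDF with $O(n^2)$ clauses that agrees with $g$ on all of them.
\end{lemma}

\begin{proof}
Let $t=r\mu$. Choose random sets $X_1,\dots,X_t$ by putting each $x_{ij}$ in each $X_h$ independently with probability $1-\mu^{-1/r}$. Let
$$\Tmc=\Bmc\cup\{(X_h\cup D)\rightarrow a\vee b\mid1\leq h\leq t\}.$$
This is a $k$-MVDF. It has $O(\ell s+r\mu)=O(n^2)$ clauses, because $r,s\leq\ell\leq n$ and $\mu\leq2n$.

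Fix $S\subseteq V$. The formula $\Tmc$ agrees with $g$ on $S$ unless $S\models\Bmc$ and $\{a,b\}\subseteq S\subseteq V_0$. In that case $S$ violates each random clause independently with probability $\mu^{-\wt(S)/r}$.
\begin{itemize}
\item If $z\in S$, then $g$ rejects $S$ and $\wt(S)\leq r$. The probability that $S\models\Tmc$ is at most $(1-1/\mu)^t\leq e^{-r}<2^{-r}$.
\item If $z\notin S$, then $g$ accepts $S$ and $\wt(S)\geq rs/2$. The probability that $S\not\models\Tmc$ is at most $t\mu^{-s/2}=r\mu^{-2d}=r4^{-r}<2^{-r}$.
\end{itemize}
By the union bound, some choice of $\Tmc$ agrees with $g$ on the whole collection.
\end{proof}

\begin{theorem}\label{th:lower}
There is a constant $C$ with the following property. Let $d\geq1$ be an integer and $Cd^2\log n\leq k\leq n-2$. Consider any algorithm that learns $k$-MVDF from interpretations with hypotheses in $(n-2)$-MVDF. In some run, on a target with $O(n^2)$ clauses, it poses at least $n^d$ queries or produces a hypothesis with more than $n^d$ clauses.
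\end{theorem}

\begin{proof}
Answer the queries according to $g$ until the learner has posed $n^d$ queries, or produces a hypothesis with more than $n^d$ clauses, or halts. This is possible because, by Lemma~\ref{lem:large}, a hypothesis with at most $n^d$ clauses differs from $g$ on some set, which we return as the counterexample.

Collect the sets used in membership queries or returned as counterexamples. If the learner has halted after fewer than $n^d$ queries with an output of at most $n^d$ clauses, add a set on which this output differs from $g$. We have collected at most $n^d\leq2^r$ sets. By Lemma~\ref{lem:small}, some $k$-MVDF $\Tmc$ with $O(n^2)$ clauses agrees with $g$ on all of them. So all our answers are correct for the target $\Tmc$. The learner cannot have halted in the way just described, since its output would not be equivalent to $\Tmc$.
\end{proof}

If $k(n)$ is not $O(\log n)$, then for every $d$ there are infinitely many $n$ to which Theorem~\ref{th:lower} applies. Together with Theorem~\ref{th:main}, this locates the threshold.

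\begin{corollary}\label{cor:threshold}
Let $0\leq k(n)\leq n-2$. The class $k(n)$-MVDF is properly learnable from interpretations in polynomial time if, and only if, $k(n)=O(\log n)$.
\end{corollary}

\section{Learning $k$-MVDF from Entailments}\label{sec:ent}

In this section the examples are $k$-mvd clauses. We call a membership query of this kind an \emph{entailment query}. Following the scheme for reductions in~\cite{HO16}, we run a learner from interpretations and (1) answer its membership queries using entailment queries, and (2) turn each counterexample clause into a counterexample interpretation. Step~(1) is the obstacle pointed out in~\cite{HO16}. We overcome it by extracting a model of the target from any negative answer.

\begin{lemma}\label{lem:extract}
Given a split $k$-mvd clause $c$ with $\Tmc\not\models c$, one can find a model of $\Tmc$ that violates $c$, in polynomial time and with at most $n$ entailment queries.
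\end{lemma}

\begin{proof}
Let $c=X\rightarrow Y\vee Z$. For a set $U$ that violates $c$, define
$$c_U=(V\setminus U)\rightarrow(Y\cap U)\vee(Z\cap U).$$
Its gap is $U\cap\gap(c)$, so it is a $k$-mvd clause. The sets that violate $c_U$ are exactly the subsets of $U$ that violate $c$. Start with $U=V\setminus X$ and examine each $v\in U$ once. Delete $v$ from $U$ if $U\setminus\{v\}$ violates $c$ and $\Tmc\not\models c_{U\setminus\{v\}}$.

At all times $U$ includes a model of $\Tmc$ that violates $c$. Let $P$ be such a model for the final $U$. Any $v\in U\setminus P$ would have been deleted when it was examined. So $U=P$.
\end{proof}

\begin{lemma}\label{lem:mem}
Given $S\subseteq V$, one can decide whether $S\models\Tmc$ in time polynomial in $n$, with $O(n^3)$ entailment queries.
\end{lemma}

\begin{proof}
If $|S|\leq1$, query the degenerate clause violated by $S$ alone. Otherwise, start with an empty set $\Pmf'$ of positive examples and repeat the following steps.
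\begin{itemize}
\item If BuildClauses$(S,\Pmf')$ is empty, answer that $S\models\Tmc$. This is correct by Point~2 of Lemma~\ref{lem:build}.
\item Otherwise, query one of its clauses $c$. If $\Tmc\models c$, answer that $S\not\models\Tmc$. This is correct because $S$ violates $c$.
\item If $\Tmc\not\models c$, add to $\Pmf'$ the model given by Lemma~\ref{lem:extract}.
\end{itemize}
The model added in the last step is a subset of $S$ and contains a separable pair, by Point~1 of Lemma~\ref{lem:build}. So the graph on $S$ defined by $\Pmf'$ gains an edge. Hence there are at most $\binom n2+1$ rounds, each with at most $n+1$ queries.
\end{proof}

For Step~(2) we also need to extract models from the hypothesis. No queries are involved here.

\begin{lemma}\label{lem:search}
Given a $k$-MVDF $\Hmc$ and a split clause $c$ with $\Hmc\not\models c$, one can find a model of $\Hmc$ that violates $c$ in time polynomial in $n$, $|\Hmc|$ and $2^k$.
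\end{lemma}

We now run Algorithm~\ref{alg:main}, or Algorithm~\ref{alg:zero} if $k=0$. We answer its membership queries by Lemma~\ref{lem:mem}, and forward its equivalence queries unchanged. Two $k$-MVDFs are equivalent exactly when they entail the same $k$-mvd clauses, so the answer `yes' has the same meaning in both settings.

Suppose that the oracle returns a clause $c$. As $\Hmc$ and $\Tmc$ agree on the sets with at most one element, $c$ is a split clause. One entailment query tells us which of the two formulas entails it. If $\Hmc\models c$ and $\Tmc\not\models c$, then Lemma~\ref{lem:extract} gives a model of $\Tmc$ that violates $\Hmc$. If $\Tmc\models c$ and $\Hmc\not\models c$, then Lemma~\ref{lem:search} gives a model of $\Hmc$ that violates $\Tmc$. In both cases we have a counterexample to pass to the learner.

\begin{theorem}\label{th:ent}
The class $k$-MVDF is properly learnable from entailments in time polynomial in $n$, $m$ and $2^k$. In particular, MVDF is polynomial time exactly learnable from entailments, and fewer than $2mn$ equivalence queries suffice.
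\end{theorem}

\section{Discussion}

The polynomial time learnability of MVDF survives when every clause omits logarithmically many variables. For proper learning from interpretations, this is exactly where it ends. The lower bound depends on the form of the hypotheses: the function $g$ is defined by $\Bmc$ and one clause with three unnegated literals, so Theorem~\ref{th:lower} says nothing about learners that may use arbitrary CNF hypotheses. It does not cover learning from entailments either. Above the threshold, for targets of polynomial size, our bounds are $2^{O(k)}$ and $2^{\Omega(\sqrt{k\log n})}$, and we leave the exact dependence on $k$ open. Finally, clauses with gaps have the shape of embedded multivalued dependencies, but we have used only their propositional meaning. We make no claim about learning embedded dependencies from data relations.

\begin{thebibliography}{99}
\small
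\bibitem{Ang88} D.~Angluin. Queries and concept learning. \emph{Machine Learning}, 2(4):319--342, 1988.
\bibitem{AFP92} D.~Angluin, M.~Frazier, and L.~Pitt. Learning conjunctions of Horn clauses. \emph{Machine Learning}, 9:147--164, 1992.
\bibitem{BKOT23} S.~Blum, R.~Koudijs, A.~Ozaki, and S.~Touileb. Learning Horn envelopes via queries from large language models. arXiv:2305.12143, 2023.
\bibitem{Bsh95} N.~H. Bshouty. Exact learning Boolean functions via the monotone theory. \emph{Information and Computation}, 123(1):146--153, 1995.
\bibitem{Bsh97} N.~H. Bshouty. Simple learning algorithms using divide and conquer. \emph{Computational Complexity}, 6(2):174--194, 1997.
\bibitem{Die} R.~Diestel. \emph{Graph Theory}. Springer, 5th edition, 2017.
\bibitem{FP93} M.~Frazier and L.~Pitt. Learning from entailment: An application to propositional Horn sentences. In \emph{ICML}, pages 120--127, 1993.
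\bibitem{Heg95} T.~Heged\H{u}s. Generalized teaching dimensions and the query complexity of learning. In \emph{COLT}, pages 108--117, 1995.
\bibitem{HPRW96} L.~Hellerstein, K.~Pillaipakkamnatt, V.~Raghavan, and D.~Wilkins. How many queries are needed to learn? \emph{Journal of the ACM}, 43(5):840--862, 1996.
\bibitem{HO16} M.~Hermo and A.~Ozaki. New steps on the exact learning of CNF. arXiv:1609.03054, 2016.
\bibitem{HO18} M.~Hermo and A.~Ozaki. Exact learning of multivalued dependency formulas. \emph{Theoretical Computer Science}, 716:4--14, 2018. Preliminary version in ALT 2015.
\bibitem{HO20} M.~Hermo and A.~Ozaki. Exact learning: On the boundary between Horn and CNF. \emph{ACM Transactions on Computation Theory}, 12(1), 2020.
\bibitem{Lav15} V.~Lav\'{\i}n Puente. Learning an extension of the class of functional dependencies with queries. \emph{New Generation Computing}, 33, 2015.
\bibitem{Mad72} W.~Mader. Existenz $n$-fach zusammenh\"angender Teilgraphen in Graphen gen\"ugend gro{\ss}er Kantendichte. \emph{Abh. Math. Sem. Univ. Hamburg}, 37:86--97, 1972.
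\bibitem{MP75} D.~E. Muller and F.~P. Preparata. Bounds to complexities of networks for sorting and for switching. \emph{Journal of the ACM}, 22(2):195--201, 1975.
\bibitem{SDPF81} Y.~Sagiv, C.~Delobel, D.~S. Parker, and R.~Fagin. An equivalence between relational database dependencies and a fragment of propositional logic. \emph{Journal of the ACM}, 28(3):435--453, 1981.
\bibitem{SS08} M.~Samer and S.~Szeider. Backdoor trees. In \emph{AAAI}, pages 363--368, 2008.
\end{thebibliography}

\appendix

\section{Proofs for Section~\ref{sec:main}}

We use the following theorem of Mader~\cite{Mad72} (see also~\cite[Theorem~1.4.3]{Die}): for every integer $j\geq1$, a graph with average degree at least $4j$ has a $(j+1)$-connected subgraph.

\medskip\noindent
{\bf Lemma~\ref{lem:positive} (restated).} \textit{At all times, the number of positive counterexamples received is at most $2(k+1)n$ times the number of entries.}

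\begin{proof}
A positive counterexample $S$ violates $\Hmc(N)$ for the set $N$ held by some entry. By Lemma~\ref{lem:build}, $S\subseteq N$ and $S$ contains a pair $u,v$ that is separable in $G(N)$. Charge $S$ to this entry and this pair. Once $S$ is in $\Pmf$, the pair is an edge of $G(N)$, and it remains an edge when $N$ and $\Pmf$ grow. Adjacent vertices are not separable, so no pair is charged twice to the same entry.

Fix an entry, and let $F$ be the graph on $V$ whose edges are the pairs charged to it. Suppose that $F$ has at least $2(k+1)n$ edges. By Mader's theorem, $F$ has a $(k+2)$-connected subgraph $K$. Let $uv$ be the edge of $K$ that was charged last. By Menger's theorem, $K$ has $k+2$ internally disjoint paths from $u$ to $v$, and at least $k+1$ of them do not use the edge $uv$. All edges of these $k+1$ paths were already in $G(N)$ when $uv$ was charged. So $u,v$ was not separable at that time, a contradiction.
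\end{proof}

\section{Proofs for Section~\ref{sec:zero}}

Lemma~\ref{lem:disjoint} follows from the invariants below.

\begin{lemma}\label{lem:inv}
At the end of each iteration of Algorithm~\ref{alg:zero}, for all distinct $N,N'\in\Lmf$:
\begin{enumerate}
\item $N\models\Hmc(N')$;
\item if $N$ and $N'$ cross, then $N\cup N'\in\Pmf$.
\end{enumerate}
Moreover, $S\notin\Lmf$ when the loop in Line~\ref{line:grow} ends.
\end{lemma}

\begin{proof}
We use induction on the iterations. Adding examples to $\Pmf$ can only merge components, so it preserves both points. This settles the case of a positive counterexample.

Let $S$ be a negative counterexample. We show that $S\models\Hmc$ is preserved by the loop in Line~\ref{line:grow}. Let $N\in\Lmf$ cross $S$, and let $N'\in\Lmf$ include $S\cup N$. Then $N'\neq N$, because $S\not\subseteq N$. Both $S$ and $N$ satisfy $\Hmc(N')$, so each lies in one component of $G(N')$. They intersect, so $S\cup N$ lies in one component too. Hence $S\cup N\models\Hmc$.

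So when the loop ends, $S\models\Hmc(N')$ for all $N'\in\Lmf$. As $S$ violates $\Hmc(S)$, we have $S\notin\Lmf$. The sets that survive Line~\ref{line:remove} satisfy $\Hmc(S)$. Therefore Point~1 holds after $S$ is added. Point~2 holds for the new pairs by Line~\ref{line:record}.
\end{proof}

\noindent
{\bf Lemma~\ref{lem:disjoint} (restated).} \textit{The following holds in Algorithm~\ref{alg:zero}:
\begin{enumerate}
\item the sets removed in one execution of Line~\ref{line:remove} are pairwise disjoint proper subsets of $S$;
\item at the end of each iteration, distinct members of $\Lmf$ that violate the same clause of $\Tmc$ are disjoint.
\end{enumerate}}

\begin{proof}
A removed set is a subset of $S$ that meets two components of $G(S)$. It is a proper subset because $S\notin\Lmf$. Suppose that two distinct removed sets $N,N'$ intersect. If they cross, then $N\cup N'\in\Pmf$ by Lemma~\ref{lem:inv}, and $N\cup N'\subseteq S$. So $N$ is a clique of $G(S)$. Otherwise we may assume that $N\subseteq N'$. By Lemma~\ref{lem:inv}, $N$ lies in one component of $G(N')$, which is a subgraph of $G(S)$. In both cases $N$ lies in one component of $G(S)$, a contradiction. This proves Point~1.

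For Point~2, suppose that distinct $N,N'\in\Lmf$ intersect and both violate $c\in\Tmc$. Then $N\cup N'$ violates $c$, so it is not in $\Pmf$. By Point~2 of Lemma~\ref{lem:inv}, the two sets do not cross, and we may assume that $N\subseteq N'$. By Point~2 of Lemma~\ref{lem:build}, $N$ violates $\Hmc(N')$. This contradicts Point~1 of Lemma~\ref{lem:inv}.
\end{proof}

\section{Proofs for Section~\ref{sec:lower}}

\begin{proof}[Proof of Lemma~\ref{lem:gadget}]
Every symmetric Boolean function of $\ell$ inputs has a circuit with $O(\ell)$ gates of fan-in at most two~\cite{MP75}. Take such a circuit that tests whether at least $\ell/2$ of the inputs $y_{ij}$ are true. Introduce a variable for each gate, describe each gate by a constant number of clauses, and require the output to be true. This gives a CNF $\psi$ with $O(\ell)$ variables and clauses. An assignment to the $y_{ij}$ extends to a satisfying assignment of $\psi$ exactly when at least $\ell/2$ of them are true.

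Let $Q$ have two variables $w_y$ and $w_{\neg y}$ for each variable $y$ of $\psi$. The set $\Bmc$ consists of the following $O(\ell s)$ clauses:
\begin{align}
\{p_{i1},\dots,p_{is}\}&\rightarrow a\vee z&&\text{for all }i,\label{b1}\\
\mathbf{T}&\rightarrow p_{ij}\vee x_{ij'}&&\text{for all }i\text{ and all }j\neq j',\label{b2}\\
\{z\}&\rightarrow w_y\vee w_{\neg y}&&\text{for each variable }y\text{ of }\psi,\label{b3}\\
\{z\}\cup\{w_\lambda\mid\lambda\text{ is a literal of }\gamma\}&\rightarrow a\vee b&&\text{for each clause }\gamma\text{ of }\psi,\label{b4}\\
\{z,x_{ij}\}&\rightarrow a\vee w_{y_{ij}}&&\text{for all }i,j.\label{b5}
\end{align}
Since $S$ is the set of false variables, a clause $X\rightarrow u\vee v$ says that if $u,v\in S$, then $S$ meets $X$.

\emph{Point 1.} By~\eqref{b1}, for each $i$ the set $S$ contains some $p_{ij}$. By~\eqref{b2}, it then contains no $x_{ij'}$ with $j'\neq j$. So $\wt(S)\leq r$.

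\emph{Point 2.} Make a variable $y$ of $\psi$ true exactly when $w_y\in S$. By~\eqref{b3}, every literal $\lambda$ with $w_\lambda\in S$ is then true. By~\eqref{b4}, every clause of $\psi$ has such a literal. So $\psi$ is satisfied, and at least $\ell/2$ of the $y_{ij}$ are true. By~\eqref{b5}, $x_{ij}\in S$ for each of them.

\emph{Point 3.} Both sets contain $z$, so they satisfy~\eqref{b3}--\eqref{b5}. For each $i$, the only variables $p_{ij}$ and $x_{ij}$ that they contain are $p_{i\sigma(i)}$ and $x_{i\sigma(i)}$. So they satisfy~\eqref{b1} and~\eqref{b2}.

\emph{Point 4.} Make $y_{ij}$ true exactly when $x_{ij}\in R$, and extend this to a satisfying assignment of $\psi$. Let $Q'$ consist of the $w_\lambda$ such that $\lambda$ is true. The set $\{a,b\}\cup R\cup Q'$ contains neither $z$ nor any $p_{ij}$, so it satisfies~\eqref{b1} and~\eqref{b2}. It satisfies~\eqref{b3} because only one of $y,\neg y$ is true, \eqref{b4} because every clause of $\psi$ has a true literal, and~\eqref{b5} because $w_{y_{ij}}\in Q'$ implies $x_{ij}\in R$.
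\end{proof}

\section{Proofs for Section~\ref{sec:ent}}

\noindent
{\bf Lemma~\ref{lem:search} (restated).} \textit{Given a $k$-MVDF $\Hmc$ and a split clause $c$ with $\Hmc\not\models c$, one can find a model of $\Hmc$ that violates $c$ in time polynomial in $n$, $|\Hmc|$ and $2^k$.}

\begin{proof}
Let $X$ be the antecedent of $c$. We search recursively for a suitable model inside a set $U\subseteq V\setminus X$, starting with $U=V\setminus X$. If $U$ does not violate $c$, then none of its subsets does, and the call fails. If $U$ violates $c$ and $U\models\Hmc$, we return $U$. Otherwise $|U|\geq2$, and $U$ violates a split clause $c'=X'\rightarrow Y'\vee Z'$ of $\Hmc$. Every model of $\Hmc$ inside $U$ misses $Y'$ or $Z'$, so we search inside $U\setminus Y'$ and inside $U\setminus Z'$. This procedure finds a suitable model whenever one exists.

It remains to bound the recursion tree. Let $u=|U|$, and let $u_1\leq u_2$ be the sizes of the two new sets. Then $u_2<u$ and
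$$u_1+u_2=u+|U\cap\gap(c')|\leq u+k.$$
Define the non-decreasing function $\varphi$ by $\varphi(u)=2^u$ for $u\leq k+1$ and $\varphi(u)=2^{k+1}(u-k)$ for $u\geq k+1$. We check that $\varphi(u_1)+\varphi(u_2)\leq\varphi(u)$.
\begin{itemize}
\item If $u\leq k+1$, the sum is at most $2\cdot2^{u-1}=\varphi(u)$.
\item If $u\geq k+2$ and $u_1\leq k$, the sum is at most $2^k+\varphi(u-1)\leq\varphi(u)$.
\item If $u_1\geq k+1$, the sum is $2^{k+1}(u_1+u_2-2k)\leq\varphi(u)$.
\end{itemize}
By induction, the recursion tree below $U$ has at most $\varphi(|U|)\leq2^{k+1}n$ leaves. So there are at most $2^{k+2}n$ calls, each taking time polynomial in $n$ and $|\Hmc|$.
\end{proof}

\end{document}
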